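# Learning to Optimize at the Rank of the Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give algorithms for the drifting linear bandit whose dynamic regret is governed by the *rank* $k\le d$ of the parameter path instead of the ambient dimension $d$. Let $B_T$ be the variation budget and $T$ the horizon. For arbitrary obliviously chosen decision sets, the tuned Subspace-Weighted Design (SWD) algorithm has dynamic regret $\widetilde O(k^{2/3}B_T^{1/3}T^{2/3}+d^{7/2}\sqrt T)$, without being told the subspace in which the parameter moves. The leading term is optimal. The Probe-and-Double (PAD) algorithm, built on SWD, attains the same bound knowing neither $k$ nor $B_T$. Both results extend to paths that are only approximately of low rank.

## 1 Introduction

In a linear bandit problem, a learner repeatedly picks a vector from a decision set and observes a noisy linear reward. In a *drifting* environment the unknown reward parameter also moves, subject to a budget $B_T$ on its total movement. Performance is measured by the *dynamic regret* against the best action of each round.

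Cheung, Simchi-Levi and Zhu [1] proved a lower bound of $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$ for this problem. Their sliding window UCB algorithm matches it up to logarithms when $B_T$ is known and every action lies on one of $d$ orthogonal axes. For unknown $B_T$ they obtained $\widetilde O(d^{2/3}(B_T+1)^{1/4}T^{3/4})$.

The factor $d^{2/3}$ is forced by environments that move in all $d$ directions. A pricing or advertising model, however, may have many features and only a few moving factors. We ask whether a learner can pay only for the directions that move, without knowing them. There are three obstacles. A period over which the parameter is nearly constant can be too short to estimate a $d$-dimensional vector. A direction can stay dormant until late in the horizon. Each decision set may expose only a few directions.

We answer the question affirmatively in the model of [1], with no orthogonality assumption. Let $k$ be the dimension of the span of the parameters.

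- The tuned SWD algorithm has regret $\widetilde O(k^{2/3}B_T^{1/3}T^{2/3}+d^{7/2}\sqrt T)$. In the regime $B_T=\Theta(T^\rho)$ of [1], this improves the bound by a factor $(d/k)^{2/3}$ once $T$ exceeds a polynomial in $d$, and it matches a lower bound up to logarithms. For shorter horizons, a different tuning gives $\widetilde O(d^{1/2}k^{1/6}B_T^{1/3}T^{2/3}+d\sqrt{kT})$.
- The PAD algorithm attains the first bound with no knowledge of the subspace, of $k$, or of $B_T$. At the price of a larger $\sqrt T$ term in that bound, it simultaneously guarantees $\widetilde O(d^{2/3}B_T^{1/3}T^{2/3}+d\sqrt T)$ on every path.

**Related Works.** Variation budgets for multi-armed bandits were studied by Besbes et al. [3]. Without the orthogonality assumption, the known bounds for restarted and weighted UCB scale as $B_T^{1/4}T^{3/4}$ [4, 5]. For a fixed decision set, restarting an adversarial algorithm recovers $B_T^{1/3}T^{2/3}$ when $B_T$ is known [2]. Also for a fixed set, Wei and Luo [6] obtained $\widetilde O(dB_T^{1/3}T^{2/3}+d\sqrt T)$ without knowing $B_T$. For changing sets and known $B_T$, Hu et al. [7] obtained $\widetilde O(d^{5/6}B_T^{1/3}T^{2/3}+d\sqrt T)$. They also allow adaptively chosen sets, which we do not. All of these linear bandit bounds have a power of $d$ in the leading term.

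Shared subspaces have been studied in multi-task bandits, with parallel tasks [8] or diverse sequential tasks [9]. The closest such work is by Duong et al. [10], who remove the diversity assumption but use known task boundaries and an ellipsoidal action set. Lazzaretto et al. [11] use historical data to separate an invariant component from a drifting one. Khosravi and Huo [12] recover a changing subspace from dedicated probes, under conditions on the probes and the noise. We need none of these extra inputs.

We borrow several tools.

- The reduction to regression through a log-determinant design is from [13, 14].
- Our forecaster is a fixed-share mixture [15]. In full rank, its $d^{1/3}$ dependence is known for exp-concave losses [16].
- Our filter is a variant of the online Newton step [17].
- Products of independent observations were used in [18, 19, 20] to assess models or subspaces from samples too small to fit them.
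- PAD uses random multi-scale replays [21, 6]. The separation of main rounds from challenge rounds, and doubling on accumulated credit, follow Zhang [22].

The new ingredients are a design averaged over candidate subspaces, and a score that learns the averaging weights under drift and changing decision sets.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. The symbols $A^+$, $\|A\|_{\rm op}$ and $\|A\|_{\rm F}$ denote the pseudo-inverse, the operator norm and the Frobenius norm. We assume $T\ge2$ and set $\Lambda=20\ln(2dT)$. The relation $\lesssim$ hides universal constants, and $\widetilde O$ also hides powers of $\Lambda$.

### 2.2 Learning Model

An oblivious adversary fixes nonempty compact sets $D_t\subset\mathbb R^d$ and parameters $\theta_t\in\mathbb R^d$ for $t\in[T]$. In round $t$ the learner sees $D_t$, picks $X_t\in D_t$, and observes $Y_t=\langle X_t,\theta_t\rangle+\eta_t$. The noises are independent of one another and of the learner's randomization.

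We assume $\|x\|\le1$ on $D_t$, $\|\theta_t\|\le1$, and $\mathbf Ee^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda$. General known bounds $L,S,R$, as in [1], reduce to this case by dividing actions by $L$ and rewards by $\max\{LS,R\}$. With $x_t^*\in\arg\max_{x\in D_t}\langle x,\theta_t\rangle$, the dynamic regret is
$$\mathcal R_T=\mathbf E\sum_{t=1}^T\langle x_t^*-X_t,\theta_t\rangle .$$

For an interval $I$ and a linear subspace $U$, define
$$B_I=\sum_{t,\,t+1\in I}\|\theta_{t+1}-\theta_t\|,\qquad \Xi_I(U)=\sum_{t\in I}\operatorname{dist}(\theta_t,U)^2 .$$
For $I=[n]$ we write $B_n$ and $\Xi_n(U)$.

The *rank* of the path is $\dim\operatorname{span}\{\theta_1,\dots,\theta_T\}$. It exceeds the dimension spanned by the increments $\theta_{t+1}-\theta_t$ by at most one. The minimum of $\Xi_T(U)$ over $k$-dimensional $U$ is the sum of the squared singular values of $[\theta_1,\dots,\theta_T]$ beyond the $k$-th. It vanishes when the rank is at most $k$.

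## 3 Lower Bound

We first record what a rank constraint cannot remove.

**Theorem 1.** *Let $1\le k\le d$, $T\ge d^2k$ and $0\le B\le T/k^2$. For every policy there is an instance of rank at most $k$, with $B_T\le B$, on which*
$$\mathcal R_T=\Omega\Big(k^{2/3}B^{1/3}T^{2/3}+d\sqrt T+\min\{d\sqrt{kT},\,d^{2/3}B^{1/3}T^{2/3}\}\Big).$$

*Sketch Proof.* Apply the block construction of [1] twice, once in $k$ dimensions and once with at most $k$ blocks. Appendix A has the details. ∎

## 4 Path Forecaster and Causal Filter

We use two estimators. The first forecasts $\theta_t$ accurately. The second is noisy but nearly unbiased.

Let $\mathcal J=\{2^i:i\ge0,\ 2^i<d\}\cup\{d\}$ and $m=|\mathcal J|\le\Lambda$. For $j\in\mathcal J\setminus\{d\}$, take a maximal $1/T$-separated set, in operator norm, of $d\times j$ matrices with orthonormal columns. Let $\mathcal U_j$ be the set of their column spaces, and fix an orthonormal basis $\Phi_W$ of each $W\in\mathcal U_j$. By a volume comparison, $|\mathcal U_j|\le(3T)^{dj}$. Set $\mathcal U_d=\{\mathbb R^d\}$, with the standard basis. For each subspace $U$ of dimension at most $j$ there is $W\in\mathcal U_j$ with $\operatorname{dist}(\theta_t,W)\le\operatorname{dist}(\theta_t,U)+1/T$ for all $t$, and hence
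$$\Xi_I(W)\le2\,\Xi_I(U)+1. \tag{1}$$

In each round the learner chooses a distribution $q_t$ on $D_t$ based on the past. It draws $X_t\sim q_t$ and an independent uniform *label* $\chi_t\in\mathcal J$. We write $\bar x_t=\mathbf E_{q_t}x$ and $V_t=\mathbf E_{q_t}xx^\top$.

**The forecaster.** Let $\mathcal Z=\frac1{dT}\mathbb Z\cap[-2,2]$. Consider the following Markov chain on states $(j,W,z)$ with $j\in\mathcal J$, $W\in\mathcal U_j$ and $z\in\mathcal Z^j$.

- The initial state picks $j$, then $W$, then $z$, each uniformly.
- At each step, with probability $1/T$, the whole state is redrawn from the initial law.
- Otherwise, each coordinate of $z$ is independently redrawn uniformly with probability $1/(dT)$.

The state at time $t$ predicts $f_t=\Phi_Wz$ if $\|z\|\le2$, and $f_t=0$ otherwise. Let $\pi_t$ be the law of the chain reweighted by
$$\exp\Big(-\tfrac14\sum_{s<t:\,\chi_s=d}(Y_s-\langle X_s,f_s\rangle)^2\Big).$$
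The forecast is $\hat\theta_t=\mathbf E_{\pi_t}f_t$. Its error $e_t=\theta_t-\hat\theta_t$ has norm at most 3. Put $\nu_j=dj$ for $j<d$, and $\nu_d=d$.

**Lemma 1.** *Fix an interval $I$, $j\in\mathcal J$, $W\in\mathcal U_j$ and $u\in(0,1]$. With probability at least $1-2e^{-\Lambda}$,*
$$\sum_{t\in I}\|e_t\|_{V_t}^2\lesssim\Lambda^2\Big(\nu_j+\frac{jB_I}{u}+\frac{|I|u^2}{j}+\Xi_I(W)\Big).$$
*The same bound holds in expectation.*

*Sketch Proof.* Compare the mixture with a randomly rounded projection of the path onto $W$. See Appendix B. ∎

**The filter.** Fix matrices $0\preceq M_1,\dots,M_h\preceq\mathrm{Id}$ and a number $\beta\ge2$. Set $A_0=2\,\mathrm{Id}$. Obtain $A_t$ from $A_{t-1}+M_t$ by lowering every eigenvalue above $\beta$ to $\beta$. For an input $y=(y_1,\dots,y_h)\in(\mathbb R^d)^h$, define
$$w_1=0,\qquad (Fy)_t=M_t^{1/2}w_t,\qquad w_{t+1}=w_t+A_t^{-1}M_t^{1/2}\big(y_t-(Fy)_t\big). \tag{2}$$
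The map $F$ is linear. It is also *strictly causal*: $(Fy)_t$ depends only on $y_1,\dots,y_{t-1}$.

**Lemma 2.** *The filter has the following properties.*

*(a) $\|\mathrm{Id}-F\|_{\rm op}^2\le2$.*

*(b) If $s_t=M_t^{1/2}\theta_t$ for a path in the unit ball with variation $B$, then $\|s-Fs\|^2\le16+8\beta B^2$.*

*(c) $\|F\|_{\rm F}^2\le2d\ln\beta+4dh/\beta$.*

*Sketch Proof.* All three follow from one potential inequality. See Appendix C. ∎

The bias bound (b) does not involve $d$. The dimension enters only through (c), which controls variance.

## 5 Subspace-Weighted Design (SWD) Algorithm: An Optimal Leading Term

SWD has one tuning parameter $\epsilon\in[1/T,1]$, its exploration cost per round up to logarithms.

### 5.1 Design Intuition

A log-determinant design that spends $\epsilon$ per round turns a squared forecast error $\|e_t\|_{V_t}^2$ into regret at the rate $d/\epsilon$. If the error lay in a known $j$-dimensional subspace, the rate would be $j/\epsilon$. SWD therefore keeps weights on $\mathcal U_j$ for every $j\in\mathcal J$, and averages the corresponding log-determinants.

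To learn the weights, we would like to charge each $W$ its squared distance from $\theta_t$. This distance can be far below the noise level of any local estimate. We estimate it by multiplying each observation by the filter's prediction from *earlier* observations. The noise then has mean zero, and averages out over many blocks. Its variance is polynomial in $d$, but this affects only the $\sqrt T$ term.

Two further choices keep $d$ out of the leading term. Distances are measured in a metric $M_t\preceq\mathrm{Id}$, which does not amplify the drift. Also, the forecast $\hat\theta_t$ is adjoined to every candidate subspace, so that no candidate is charged more than the forecast error.

### 5.2 Design Details

Let $p_{j,t}$ be the weights on $\mathcal U_j$ in round $t$, initially uniform. Let the columns of $\Omega_{t,W}$ be a basis of the projection of $W+\mathbb R\hat\theta_t$ onto $\operatorname{span}D_t$. SWD chooses $q_t$ to maximize
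$$\langle\mathbf E_qx,\hat\theta_t\rangle+\sum_{j\in\mathcal J}\frac\epsilon j\sum_{W\in\mathcal U_j}p_{j,t}(W)\ln\det\big(\Omega_{t,W}^\top\,\mathbf E_q[xx^\top]\,\Omega_{t,W}\big), \tag{3}$$
where an empty determinant equals 1. The objective is upper semicontinuous on the compact convex set of first and second moments, and is finite somewhere. So a maximizer exists. All determinants are positive there, and $V_t$ has range $\operatorname{span}D_t$.

For each $j<d$ in $\mathcal J$, suppressing the index $j$, set
$$\kappa=\frac dj,\qquad H=\Big\lceil\frac j{\epsilon^2}\Big\rceil,\qquad \beta=2+\frac{j^2}{\epsilon^2d^3},\qquad \alpha=\frac1{C_2\Lambda^2\kappa^3d^3},$$
$$M_t=\kappa V_t(\mathrm{Id}+\kappa V_t)^{-1},\qquad o_t=M_t^{1/2}V_t^+X_tY_t,\qquad \hat s_t=M_t^{1/2}\hat\theta_t .$$
The universal constants $C_1$ (used below) and $C_2$ are fixed in Appendix E. Since $V_t\preceq\mathrm{Id}$, comparing eigenvalues gives
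$$M_t\preceq\mathrm{Id},\qquad \tfrac12V_t\preceq M_t\preceq\kappa V_t,\qquad \|x\|_{M_t^+}^2=\|x\|^2+\kappa^{-1}\|x\|_{V_t^+}^2\quad(x\in D_t). \tag{4}$$

For $W\in\mathcal U_j$, let $\Pi_t^W$ be the orthogonal projector onto the orthogonal complement of $M_t^{1/2}(W+\mathbb R\hat\theta_t)$. The unobserved squared distance is
$$\delta_t(W)=\min_{w\in W+\mathbb R\hat\theta_t}\|\theta_t-w\|_{M_t}^2=\|\Pi_t^WM_t^{1/2}\theta_t\|^2 .$$

> **Algorithm 1: SWD($\epsilon$).** In each round $t$:
>
> 1. Compute $\hat\theta_t$ and a maximizer $q_t$ of (3).
> 2. Play $X_t\sim q_t$, observe $Y_t$, and draw $\chi_t$.
> 3. For each $j<d$ whose $H$ divides $t$, consider the *block* of the last $H$ rounds, and keep its rounds with label $j$.
>    - Build $F$ by (2) from the matrices $M_t$ of these rounds. Stack their vectors into $o$ and $\hat s$, and their projectors into a block-diagonal matrix $\Pi^W$.
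>    - If $\|\hat s-F\hat s\|^2>C_1\Lambda^2d^3$, *reject* the block and set $\bar\ell(W)=0$ for all $W$.
>    - Otherwise, let $\bar\ell(W)$ be the score $\ell(W)=\langle o,\Pi^WFo\rangle$ clipped to $[-1/\alpha,1/\alpha]$.
>    - Multiply the weight of each $W\in\mathcal U_j$ by $e^{-\alpha\bar\ell(W)}$, and normalize.

### 5.3 Regret Analysis

Write $\bar\delta_{j,t}=\sum_Wp_{j,t}(W)\delta_t(W)$ for $j<d$, and $\bar\delta_{d,t}=0$.

**Lemma 3.** *In every round and for every $j\in\mathcal J$,*
$$\langle x_t^*-\bar x_t,\theta_t\rangle\le(2m+2)\epsilon+\frac j\epsilon\big(\|e_t\|_{V_t}^2+2\bar\delta_{j,t}\big).$$

*Sketch Proof.* Split $e_t$ into a part in $W+\mathbb R\hat\theta_t$ and a remainder, and use the optimality condition for (3). See Appendix D. ∎

The next lemma is the main step.

**Lemma 4.** *For $n\le T$, $j\in\mathcal J\setminus\{d\}$ and $U\in\mathcal U_j$,*
$$\mathbf E\sum_{t\le n}\bar\delta_{j,t}\lesssim\Lambda^4\Big(\frac{\epsilon^2n}{j}+\frac{jB_n}{\epsilon}+\frac dj\,\Xi_n(U)+\frac{d^7}{j^2}\Big).$$

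*Sketch Proof.* On a block with moderate drift, $\ell(W)$ is a nearly unbiased estimate of the sum of the $\delta_t(W)$. On any other block, the rejection rule lets us charge the whole contribution to the drift. See Appendix E. ∎

Call a pair $(a,b)$ *admissible for $k$* if it is one of
$$(d^7,\ k^2),\qquad(d^2k,\ d^{3/2}k^{1/2}),\qquad(d^2,\ d^2).$$

**Theorem 2.** *There is a universal $C\ge1$ such that the following holds with $K=C\Lambda^4$. For every instance with $n\le T$ rounds, every subspace $U$ of dimension $k\ge1$, and every pair $(a,b)$ admissible for $k$, SWD($\epsilon$) satisfies*
$$\mathcal R_n\le K\Big(\epsilon n+\frac a\epsilon+\frac{bB_n}{\epsilon^2}+\frac{d\,\Xi_n(U)}{\epsilon}\Big). \tag{5}$$
*In particular, on paths of rank at most $k$, the choice $\epsilon=\min\{1,(bB_T/T)^{1/3}+\sqrt{a/T}\}$ with the first pair gives*
$$\mathcal R_T=\widetilde O\big(k^{2/3}B_T^{1/3}T^{2/3}+d^{7/2}\sqrt T\big).$$
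*The other two pairs give $\widetilde O(d^{1/2}k^{1/6}B_T^{1/3}T^{2/3}+d\sqrt{kT})$ and $\widetilde O(d^{2/3}B_T^{1/3}T^{2/3}+d\sqrt T)$.*

*Sketch Proof.* Sum Lemma 3 over rounds and insert Lemmas 1 and 4. See Appendix F. ∎

## 6 Probe-and-Double (PAD) Algorithm: Adapting to Unknown Rank and Variation

### 6.1 Design Challenges

The best $\epsilon$ depends on $k$ and $B_T$. Tuning it with the bandit-over-bandit method of [1] adds a term of order $T^{3/4}$, which can hide the gain from low rank. A plain doubling scheme is unavailable because the learner does not observe its regret.

### 6.2 Design Intuition

For the first admissible pair, $k$ and $B_T$ enter (5) only through the product $k^2B_T$. A search over $\epsilon$ alone therefore suffices.

PAD runs a main copy of SWD and occasionally tests it against a short-lived copy with a larger parameter. If the short-lived copy earns clearly more, the main copy has incurred regret. Importance weighting turns these events into an estimate of that regret. PAD doubles $\epsilon$ when the estimate is too large.

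### 6.3 Design Details

The input is a power of two $\epsilon_0\in[1/T,1]$, which will depend only on $d$ and $T$. A *channel* is a pair $c=(\rho,h)$, where $\rho\in[\epsilon_0,1]$ is a power of two and $h\in[\rho^{-2},T]$ is a power of four. Its threshold is $g_c=12K\rho h$. Let $N\lesssim\Lambda^2$ be one plus the number of channels.

> **Algorithm 2: PAD.** Run phases with $\epsilon=\epsilon_0,2\epsilon_0,\dots$. Each phase starts with a fresh *main copy* of SWD($\epsilon$) and zero *credit*.
>
> 1. Each channel $c=(\rho,h)$ with $\rho\ge\epsilon$ cuts the phase into *slots* of $h$ rounds. At the start of each slot, independently with probability $\epsilon/\rho$, it launches a *probe*. This is a fresh copy of SWD($\rho$) with a counter $Z=0$.
> 2. In round $t$, the main copy proposes an action. Then an *owner* $\xi_t$ is drawn uniformly from $0$ and the channels.
>    - If the owner is a channel with a live probe, that probe plays and learns.
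>    - Otherwise the proposal is played. The main copy learns, and advances its clock, only if $\xi_t=0$.
> 3. Each live probe, of channel $c$, adds $(\mathbf 1[\xi_t=c]-\mathbf 1[\xi_t=0])Y_t$ to its counter. It stops when $|Z|\ge g_c$ or its slot ends. If $Z\ge g_c$, it *wins* and adds $g_c\rho/\epsilon$ to the credit.
> 4. If $\epsilon<1$ and the credit reaches $\Theta=30NK\epsilon T$, the phase and all its probes end.

### 6.4 Regret Analysis

**Theorem 3.** *For every instance, every subspace $U$ of dimension $k\ge1$, and every pair $(a,b)$ admissible for $k$, PAD satisfies*
$$\mathcal R_T=\widetilde O\Big((bB_T)^{1/3}T^{2/3}+\sqrt{dT\,\Xi_T(U)}+\epsilon_0T+\frac a{\epsilon_0}\Big).$$
*With $\epsilon_0\asymp\min\{1,d^{7/2}/\sqrt T\}$, every path of rank at most $k$ therefore has*
$$\mathcal R_T=\widetilde O\big(k^{2/3}B_T^{1/3}T^{2/3}+d^{7/2}\sqrt T\big).$$
*With $\epsilon_0\asymp\min\{1,d/\sqrt T\}$, the regret on such a path is $\widetilde O$ of the smallest of*
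$$k^{2/3}B_T^{1/3}T^{2/3}+d^6\sqrt T,\qquad d^{1/2}k^{1/6}B_T^{1/3}T^{2/3}+dk\sqrt T,\qquad d^{2/3}B_T^{1/3}T^{2/3}+d\sqrt T .$$

*Sketch Proof.* A phase with a large enough $\epsilon$ ends early with probability at most $1/4$. In a phase with a smaller $\epsilon$, probes win often enough to end it before the main copy accumulates much regret. See Appendix G. ∎

## 7 Examples and Limitations

The rank is at most $r+1$ in each of the following cases:

- only $r$ unknown coefficients drift;
- the drift is driven linearly by $r$ latent factors;
- the parameter moves among mixtures of $r$ unknown regimes.

In each case the leading term is $\widetilde O(r^{2/3}B_T^{1/3}T^{2/3})$, even if the stationary part of the parameter is dense.

Within the range of Theorem 1, Theorems 1 and 2 determine the minimax regret up to logarithms when $B_T^2T\le d^3k^2$ and when $B_T^2T\ge d^{21}/k^4$. A polynomial gap in $d$ remains between these ranges, and we do not claim that the exponent $7/2$ is optimal. The results are statistical. The algorithms enumerate exponentially large nets, and we report no experiments.

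## Appendix A. Proof of Theorem 1

We use [23, Theorem 24.2]. Suppose the decision set is the unit ball of $\mathbb R^r$, the noise is standard Gaussian, and $r\le2n$. Then every policy has $n$-round regret at least $r\sqrt n/(16\sqrt3)$ for some fixed $\theta$ with $\|\theta\|^2=r^2/(48n)$.

Let $r\le d$ and $sr^2\le T$. Take every $D_t$ to be the unit ball of the first $r$ coordinates. Cut $[T]$ into $s$ blocks, each of length at least $\lfloor T/s\rfloor\ge\max\{r^2,T/(2s)\}$.

Choose the parameters block by block. Once the earlier parameters are fixed, the learner acts on the next block as a randomized policy, so the cited theorem applies. The resulting path has regret $\Omega(r\sqrt{sT})$ and rank at most $\min\{r,s\}$. Its parameters have norm at most $r\sqrt{s/(24T)}\le1$. Its variation is therefore at most $rs^{3/2}/\sqrt T$, and is zero if $s=1$.

Now use the two choices
$$r=k,\quad s=\max\{1,\lfloor(B^2T/k^2)^{1/3}\rfloor\},$$
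$$r=d,\quad s=\max\{1,\min\{k,\lfloor(B^2T/d^2)^{1/3}\rfloor\}\}.$$
Both satisfy $sr^2\le T$ and give rank at most $k$ and variation at most $B$. The first yields the first term of the bound. The second yields the other two. ∎

## Appendix B. Proof of Lemma 1

For a trajectory $f$ of the chain, put $y_t=\langle X_t,\theta_t-f_t\rangle\in[-3,3]$ and
$$L_t(f)=\tfrac14\mathbf 1[\chi_t=d]\,(y_t^2+2y_t\eta_t).$$
Then $\pi_{t+1}\propto\pi_te^{-L_t}$. Given $X_t$ and $\chi_t=d$, sub-Gaussianity yields $\mathbf Ee^{-L_t(f)}\le e^{-y_t^2/8}\le1-y_t^2/16$.

Let $G_t=\mathbf E_{f\sim\pi_t}e^{-L_t(f)}$. By Jensen's inequality, its mean given the past is at most $1-\|e_t\|_{V_t}^2/(16m)$. Hence $\prod_{t\in I}G_t\exp(\|e_t\|_{V_t}^2/(16m))$ has mean at most 1. The product of the $G_t$ telescopes. Writing $t_0=\min I$, we get with probability at least $1-e^{-\Lambda}$ that
$$\frac1{16m}\sum_{t\in I}\|e_t\|_{V_t}^2\le\Lambda-\ln\mathbf E_{f\sim\pi_{t_0}}e^{-\sum_{t\in I}L_t(f)}. \tag{6}$$

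The reweighting in $\pi_{t_0}$ involves only states before $t_0$. So the chain still restarts at $t_0$ with probability at least $1/T$, and follows its original transitions afterwards. Consider a state sequence on $I$ that keeps $(j,W)$ fixed and makes $Q$ coordinate changes. Its probability under $\pi_{t_0}$ is at least
$$\frac{(1-1/T)^{2T}}{T\,m\,|\mathcal U_j|\,|\mathcal Z|^j\,(dT|\mathcal Z|)^{Q}}\ge e^{-C'\Lambda(\nu_j+Q)}$$
for a universal $C'$. For every such sequence, the right side of (6) is at most
$$\Lambda+C'\Lambda(\nu_j+Q)+\sum_{t\in I}L_t(f). \tag{7}$$

We average (7) over a random sequence. Let $\sigma$ be the largest positive multiple of $1/(dT)$ not exceeding $u/\sqrt j$, or $1/(dT)$ if there is none. Then
$$\frac u{2\sqrt j}\le\sigma\le\frac1{\sqrt j},\qquad |I|\sigma^2\le\frac{|I|u^2}j+1 .$$
Draw one vector $\omega$ uniformly from $[0,1)^j$, and set $z_t=\sigma\lfloor\Phi_W^\top\theta_t/\sigma+\omega\rfloor$ coordinatewise. For each $t$, the rounding errors of the coordinates are independent, centered, and at most $\sigma$ in size. Thus $z_t\in\mathcal Z^j$ and $\|z_t\|\le2$.

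A coordinate changes with probability at most its absolute increment divided by $\sigma$. So $\mathbf E_\omega Q\le\sqrt jB_I/\sigma\le2jB_I/u$.

Let $\bar y_t=\langle X_t,(\mathrm{Id}-\Phi_W\Phi_W^\top)\theta_t\rangle$, so that $\sum_{t\in I}\bar y_t^2\le\Xi_I(W)$. Then
$$\mathbf E_\omega\sum_{t\in I}L_t(f)\le\tfrac14\big(\Xi_I(W)+|I|\sigma^2\big)+\tfrac12\sum_{t\in I:\,\chi_t=d}\bar y_t\eta_t .$$
By sub-Gaussianity, the last term is at most $\Xi_I(W)/8+\Lambda$ with probability at least $1-e^{-\Lambda}$. Together with $m\le\Lambda$, this proves the high-probability bound. The sum in the lemma never exceeds $9T$, so the bound also holds in expectation. ∎

## Appendix C. Proof of Lemma 2

Write $S_t=M_t^{1/2}$ and $r_t=y_t-S_tw_t$. By construction, $2\,\mathrm{Id}\preceq A_t\preceq\beta\,\mathrm{Id}$ and $A_t\preceq A_{t-1}+M_t$. For any vector $u$, expanding (2) gives
$$\begin{aligned}\|w_{t+1}-u\|_{A_t}^2&\le\|w_t-u\|_{A_{t-1}}^2+\|S_t(w_t-u)\|^2+2\langle S_t(w_t-u),r_t\rangle+\|S_tr_t\|_{A_t^{-1}}^2\\&=\|w_t-u\|_{A_{t-1}}^2+\|y_t-S_tu\|^2-\|r_t\|^2+\|S_tr_t\|_{A_t^{-1}}^2 .\end{aligned}\tag{8}$$
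Also $S_tA_t^{-1}S_t\preceq\frac12\mathrm{Id}$, so the last term is at most $\|r_t\|^2/2$.

**(a)** Sum (8) with $u=0$ to get $\sum_t\|r_t\|^2\le2\|y\|^2$.

**(b)** Take $y_t=S_t\theta_t$ and $u=\theta_t$. Put $z_t=\|w_t-\theta_t\|_{A_{t-1}}$ and $z_t'=\|w_{t+1}-\theta_t\|_{A_t}$. Then
$$\tfrac12\|r_t\|^2\le z_t^2-z_t'^2,\qquad z_{t+1}\le z_t'+\sqrt\beta\,\|\theta_{t+1}-\theta_t\| .$$
In particular $z_t'\le z_t$. With $\bar z=\sqrt2+\sqrt\beta B$, it follows that $z_t\le\bar z$ and $\sum_t(z_t-z_t')\le\bar z$. Hence $\sum_t\|r_t\|^2\le4\bar z^2\le16+8\beta B^2$.

**(c)** Let $y$ be standard Gaussian and $u=0$. Since $y_t$ is independent of $w_t$, the last three terms of (8) have expectation at most $\operatorname{tr}(A_t^{-1}M_t)-\frac12\mathbf E\|S_tw_t\|^2$. Summing gives
$$\|F\|_{\rm F}^2=\mathbf E\|Fy\|^2\le2\sum_t\operatorname{tr}(A_t^{-1}M_t).$$

Let $A_t'=A_{t-1}+M_t$. We have $A_t^{-1}\preceq(A_t')^{-1}+\mathrm{Id}/\beta$. By concavity of $\ln\det$,
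$$\operatorname{tr}\big((A_t')^{-1}M_t\big)\le\ln\frac{\det A_t'}{\det A_{t-1}}\le\ln\frac{\det A_t}{\det A_{t-1}}+\frac{\operatorname{tr}(A_t'-A_t)}\beta .$$
Finally, $\sum_t\operatorname{tr}(A_t'-A_t)\le\sum_t\operatorname{tr}M_t\le dh$. So $\sum_t\operatorname{tr}(A_t^{-1}M_t)\le d\ln\beta+2dh/\beta$. ∎

## Appendix D. Proof of Lemma 3

Drop the index $t$. Define
$$\lambda(W)=x^{*\top}\Omega_W(\Omega_W^\top V\Omega_W)^{-1}\Omega_W^\top x^*,$$
so that $\lambda(\mathbb R^d)=\|x^*\|_{V^+}^2$. The derivative of (3) toward the point mass at $x^*$ is nonpositive. For $W\in\mathcal U_j$, the matrix $\Omega_W$ has at most $j+1\le2j$ columns. Therefore
$$\langle x^*-\bar x,\hat\theta\rangle+\sum_{j\in\mathcal J}\frac\epsilon j\sum_Wp_j(W)\lambda(W)\le2m\epsilon. \tag{9}$$

Let $W\in\mathcal U_j$ and $w\in W+\mathbb R\hat\theta$. Both $\langle x^*,w\rangle$ and $\|w\|_V$ depend only on the projection of $w$ onto $\operatorname{span}D_t$. By Cauchy–Schwarz,
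$$\langle x^*,w\rangle\le\sqrt{\lambda(W)}\,\|w\|_V\le\frac\epsilon j\lambda(W)+\frac j{4\epsilon}\|w\|_V^2. \tag{10}$$
We also have $-\langle\bar x,e\rangle\le\|e\|_V\le\epsilon+\|e\|_V^2/(4\epsilon)$. For $j=d$, take $w=e$ in (10) and add these two bounds to (9). This proves that case.

For $j<d$, write $e=w+z$ with $w\in W+\mathbb R\hat\theta$ and $\|z\|_M^2=\delta(W)$. By (4), $\|w\|_V^2\le2\|e\|_V^2+4\delta(W)$. Again by (4),
$$\langle x^*,z\rangle\le\frac\epsilon j\|x^*\|_{M^+}^2+\frac j{4\epsilon}\delta(W)\le\epsilon+\frac\epsilon d\lambda(\mathbb R^d)+\frac j{4\epsilon}\delta(W).$$
Add this to (10) and average over $W\sim p_j$. The terms in $\lambda$ are absorbed by the terms of (9) with indices $j$ and $d$. Adding the bound on $-\langle\bar x,e\rangle$ proves the lemma. ∎

## Appendix E. Proof of Lemma 4

If the last block is incomplete, we score it at round $n$ for the purpose of analysis. Fix a block $I$, and set
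$$v=\frac{jB_I}\epsilon+\kappa\,\Xi_I(U).$$
All stacked vectors below range over the rounds of $I$ with label $j$. Let $s=(M_t^{1/2}\theta_t)_t$, and define
$$\Delta(W)=\|\Pi^Ws\|^2,\qquad \Gamma=\|s-\hat s\|^2,\qquad \psi=\|s-Fs\|^2 .$$
Thus $\Delta(W)$ is the sum of $\delta_t(W)$ over those rounds. We have $\Delta(U)\le\Xi_I(U)\le v$. Since $\Pi^W\hat s=0$, we also have $\Delta(W)\le\Gamma$ for every $W$.

**Step 1: conditioning.** Generate each $X_t$ from $q_t$ with an independent random seed. Let $\mathcal B$ be generated by all labels, seeds and noises up to the end of $I$, except for the seeds and noises of the label-$j$ rounds in $I$.

The data from those rounds are not used until the block ends, and the environment is oblivious. By induction on $t\in I$, all forecasts, weights and designs in the block are $\mathcal B$-measurable. So are $F$, $\Pi^W$, $s$, $\hat s$ and the rejection decision.

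Given $\mathcal B$, the excluded pairs $(X_t,Y_t)$ are independent, with $X_t\sim q_t$ and $\mathbf E[Y_t^2\mid X_t,\mathcal B]\le2$. Hence $o=s+\zeta$, where the $\zeta_t$ are conditionally independent and centered. By (4), their covariances are at most $2M_t^{1/2}V_t^+M_t^{1/2}\preceq2\kappa\,\mathrm{Id}$.

**Step 2: moments of the score.** Suppress $W$, and expand
$$\ell=\langle s,\Pi Fs\rangle+\langle\zeta,\Pi Fs\rangle+\langle s,\Pi F\zeta\rangle+\langle\zeta,\Pi F\zeta\rangle .$$
The last three terms are conditionally centered. For the final one, this holds because $\Pi$ is block diagonal and $F$ is strictly causal, so the term is a sum of martingale differences. Thus
$$\big|\mathbf E[\ell\mid\mathcal B]-\Delta\big|=|\langle\Pi s,Fs-s\rangle|\le\tfrac12(\Delta+\psi). \tag{11}$$

The conditional second moments of these three terms are at most $4\kappa(\Delta+\psi)$, $2\kappa\|F\|_{\rm op}^2\Delta$ and $4\kappa^2\|F\|_{\rm F}^2$, respectively. Lemma 2(a) gives $\|F\|_{\rm op}\le3$. Since $H/\beta\le2d^3/j$ and $\ln\beta\le\Lambda$, Lemma 2(c) gives $\|F\|_{\rm F}^2\lesssim\Lambda\kappa d^3$. Therefore
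$$\mathbf E[\ell^2\mid\mathcal B]\lesssim(\Delta+\psi)^2+\Lambda\kappa^3d^3. \tag{12}$$

**Step 3: bounds on $\psi$ and $\Gamma$.** Lemma 2(a) and (b) give $\psi\le\min\{2H,\,16+8\beta B_I^2\}$. Since $H\le2j/\epsilon^2$, we have $\min\{2H,16B_I^2\}\le\sqrt{32H}\,B_I\le8v$. By the choice of $\beta$,
$$\psi\le16+8v+8v^2/d^3. \tag{13}$$

If $\kappa\epsilon\le1$, apply Lemma 1 with $W=U$ and $u=\kappa\epsilon$, and use $M_t\preceq\kappa V_t$. With probability at least $1-2e^{-\Lambda}$,
$$\Gamma\lesssim\Lambda^2(d^2+\kappa^3+v)\lesssim\Lambda^2(d^3+v). \tag{14}$$
If $\kappa\epsilon>1$, then $\Gamma\le9H\le18d^2$, so (14) always holds. The event (14) is $\mathcal B$-measurable.

**Step 4: one block.** We claim that on the event (14), for a universal $C_3$ and all $W$,
$$\begin{aligned}\mathbf E[\bar\ell(W)-\alpha\bar\ell(W)^2\mid\mathcal B]&\ge\tfrac14\Delta(W)-C_3\Lambda^2(1+v),\\ \mathbf E[\bar\ell(U)\mid\mathcal B]&\le C_3\Lambda^2(1+v).\end{aligned}\tag{15}$$

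*Case $v\le d^3$.* By (13), $\psi\le16(1+v)$. By Lemma 2(a),
$$\|\hat s-F\hat s\|^2\le2\psi+4\Gamma\lesssim\Lambda^2d^3 .$$
Fix $C_1$ large enough that such a block is always accepted.

Moreover $\Delta+\psi\lesssim\Lambda^2d^3$. By (12), we can fix $C_2$ so that $\alpha\mathbf E[\ell^2\mid\mathcal B]\le(\Delta+\psi+1)/8$. Clipping changes $\ell$ by at most $\alpha\ell^2$. So (11) gives
$$\mathbf E[\bar\ell-\alpha\bar\ell^2\mid\mathcal B]\ge\tfrac14\Delta-\psi-1,\qquad \mathbf E[\bar\ell\mid\mathcal B]\le2\Delta+\psi+1 .$$
Since $\Delta(U)\le v$, these imply (15).

*Case $v>d^3$.* Now $\Delta\le\Gamma\lesssim\Lambda^2v$. If the block is rejected, then $\bar\ell=0$ and (15) follows. If it is accepted, Lemma 2(a) gives
$$\psi\le2\|\hat s-F\hat s\|^2+4\Gamma\lesssim\Lambda^2v .$$
Since $\kappa^3d^3\le v^2$, (12) gives $\mathbf E[|\ell|\mid\mathcal B]\lesssim\Lambda^2v$. As $|\bar\ell|\le|\ell|$ and $\alpha\bar\ell^2\le|\bar\ell|$, (15) follows again.

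Outside the event (14), we use $\Delta\le T$ and $|\bar\ell|\le1/\alpha$. This contributes $O(\Lambda^2)$ in expectation to each inequality of (15).

**Step 5: summing over blocks.** Let $p_I$ be the weights used during block $I$, and $\bar\ell_I$ its clipped scores. Apply $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, to the normalizing constants of the weights. This gives
$$\sum_I\sum_Wp_I(W)\big(\bar\ell_I(W)-\alpha\bar\ell_I(W)^2\big)\le\sum_I\bar\ell_I(U)+\frac{\ln|\mathcal U_j|}\alpha .$$
Take expectations and use (15). There are at most $\epsilon^2n/j+1$ blocks, and $\ln|\mathcal U_j|/\alpha\lesssim\Lambda^3d^7/j^2$. Hence
$$\mathbf E\sum_{t\le n}\mathbf 1[\chi_t=j]\,\bar\delta_{j,t}\lesssim\Lambda^3\Big(\frac{\epsilon^2n}j+\frac{jB_n}\epsilon+\kappa\,\Xi_n(U)+\frac{d^7}{j^2}\Big).$$
Finally, $\bar\delta_{j,t}$ is determined before $\chi_t$ is drawn. So the left side equals $m^{-1}\mathbf E\sum_{t\le n}\bar\delta_{j,t}$, and $m\le\Lambda$. ∎

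## Appendix F. Proof of Theorem 2

We have $\mathcal R_n=\mathbf E\sum_{t\le n}\langle x_t^*-\bar x_t,\theta_t\rangle$. Let $j$ be the smallest element of $\mathcal J$ with $j\ge k$, so that $j\le2k$. Choose $W\in\mathcal U_j$ satisfying (1).

*Third pair.* Use Lemma 3 with index $d$, and Lemma 1 with $\mathbb R^d$ and $u=\epsilon$. This gives
$$\mathcal R_n\lesssim\Lambda^2\Big(\epsilon n+\frac{d^2}\epsilon+\frac{d^2B_n}{\epsilon^2}\Big).$$

*Second pair.* Use Lemma 3 with index $d$, and Lemma 1 with $W$ and $u=\epsilon\sqrt{j/d}$. This gives
$$\mathcal R_n\lesssim\Lambda^2\Big(\epsilon n+\frac{d^2j}\epsilon+\frac{d^{3/2}j^{1/2}B_n}{\epsilon^2}+\frac{d\,\Xi_n(W)}\epsilon\Big).$$

*First pair.* If $j=d$, then $d\le2k$ and the bound for the third pair suffices. Otherwise use Lemma 3 with index $j$, Lemma 1 with $W$ and $u=\epsilon$, and Lemma 4 with $W$. This gives
$$\mathcal R_n\lesssim\Lambda^4\Big(\epsilon n+\frac{d^7}\epsilon+\frac{j^2B_n}{\epsilon^2}+\frac{d\,\Xi_n(W)}\epsilon\Big).$$

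Now (1) yields (5). The tuned bounds follow by taking $U$ to contain the path and substituting $\epsilon$. If the minimum defining $\epsilon$ equals 1, they follow from $\mathcal R_T\le2T$. ∎

## Appendix G. Proof of Theorem 3

Round $a$ up to a power of four. Let $\epsilon_*$ be the smallest power of two that is at least
$$\max\Big\{\epsilon_0,\ \sqrt{a/T},\ (2bB_T/T)^{1/3},\ \sqrt{2d\,\Xi_T(U)/T}\Big\}.$$
It suffices to show $\mathcal R_T=\widetilde O(\epsilon_*T+a/\epsilon_0)$. We may assume $\epsilon_*<1$.

Put $\phi(I)=bB_I/\epsilon_*^2+d\,\Xi_I(U)/\epsilon_*$. Its sum over disjoint intervals is at most $\epsilon_*T$. Passing to a subsequence cannot increase the variation. So Theorem 2 shows that, for $\rho\in[\epsilon_*,1]$, a fresh SWD($\rho$) run on any fixed subset of $I$ has expected regret at most
$$K\big(\rho|I|+a/\rho+\phi(I)\big). \tag{16}$$

Fix a phase with parameter $\epsilon$, and condition on everything before it. Number its rounds from 1, and let $\tau$ be its last round. For the analysis, continue the owners and the main copy to the end of the horizon. Likewise, in each slot, define a probe that runs through the whole slot, whether or not it is launched or stopped.

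Let $R_0(I)$ and $R_c(I)$ be the sums of $\langle x_t^*-x,\theta_t\rangle$ over the rounds of $I$ owned by $0$ and by $c$. Here $x$ is the action of the main copy and of the probe, respectively. Both sums are nonnegative. The main copy's trajectory is independent of all launch decisions.

**Step 1: the counters.** For a channel $c$, the variables
$$(\mathbf 1[\xi_t=c]-\mathbf 1[\xi_t=0])\big(\langle x_t^*,\theta_t\rangle+\eta_t\big)$$
are independent and sub-Gaussian with variance proxy 2. Let $\mathcal G$ be the event that, for all $c$ and all intervals $I$, their sum over $I$ is at most $2\sqrt{\Lambda|I|}$ in absolute value. Then $\Pr(\mathcal G^c)\le2NT^2e^{-\Lambda}\le1/(20T)$.

We have $g_c\ge12K\sqrt h$. On $\mathcal G$, the counter of a probe that has been live throughout an initial part $I'$ of its slot therefore satisfies
$$\big|Z-\big(R_0(I')-R_c(I')\big)\big|\le g_c/4. \tag{17}$$

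**Step 2: reduction to the main copy.** Before a probe's last round, its counter exceeds $-g_c$. By (17), on $\mathcal G$ its regret is at most $R_0(I\cap[\tau])+2g_c$, where $I$ is its slot. The expected sum of $g_c$ over the probes launched by one channel is at most $\lceil T/h\rceil(\epsilon/\rho)g_c\le24K\epsilon T$.

The proposal in round $t$ and the event $\{t\le\tau\}$ are determined before $\xi_t$. So the proposals over $[\tau]$ have total expected regret $N\,\mathbf ER_0([\tau])$. The expected regret of the phase is thus at most
$$2N\,\mathbf ER_0([\tau])+48NK\epsilon T+1. \tag{18}$$

**Step 3: phases with $\epsilon\ge\epsilon_*$.** By (16), the expectation of $R_0$ over the whole remaining horizon is at most $3K\epsilon T$. Hence (18) is $O(NK\epsilon T)$.

On $\mathcal G$, a win in slot $I$ implies $R_0(I)\ge g_c/2$. The credit is then at most the sum of $2(\rho/\epsilon)R_0(I)$ over all launched probes. This sum has expectation at most $6NK\epsilon T=\Theta/5$.

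By Markov's inequality, another phase starts with probability at most $1/5+1/20=1/4$. The parameter $2^i\epsilon_*$ is therefore reached with probability at most $4^{-i}$. These phases cost $O(NK\epsilon_*T)$ in total.

**Step 4: phases with $\epsilon<\epsilon_*$.** Consider the channels with $\rho\in\{\epsilon_*,2\epsilon_*,\dots,1\}$ and $h_\rho=a/\rho^2\le T$. Their thresholds are $g_\rho=12Ka/\rho$. Each slot at a level $\rho<1$ consists of four slots at level $2\rho$.

Call a full-length slot *heavy* if $R_0(I)\ge2g_\rho$. Slots at level 1 are never heavy, since there $R_0(I)\le2a$. Let $n_\rho$ be the number of heavy slots at level $\rho$ contained in $[\tau]$.

Start from the slots at level $\epsilon_*$. Discard slots disjoint from $[\tau]$. Recursively split any remaining slot at a level below 1 that is heavy or is not contained in $[\tau]$. At each level, at most one slot is split for the second reason. Every unsplit slot contributes at most $2g_\rho$ to $R_0([\tau])$. Since $4\cdot2g_{2\rho}=4g_\rho$,
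$$R_0([\tau])\le24K\epsilon_*T+4\sum_\rho g_\rho(n_\rho+1). \tag{19}$$

Fix $\rho$, and write $h=h_\rho$, $g=g_\rho$ and $p=\epsilon/\rho$. A slot with $\phi(I)>\rho h$ has $g<12K\phi(I)$. Such slots contribute at most $12K\epsilon_*T$ to $gn_\rho$.

List the other heavy slots in time order. The list is determined by the owners and the main copy's trajectory, on which we now condition. By (16), the full-slot probe of a listed slot has expected regret at most $3K\rho h=g/4$. Call the slot *lucky* if its probe is launched and $R_c(I)\le g/2$. The listed slots are lucky independently, each with probability at least $p/2$.

On $\mathcal G$, (17) shows that the counter in a lucky slot stays above $-g$ and reaches $g$ by the end of the slot. So each lucky slot contained in $[\tau]$ adds $g/p$ to the credit. The phase is therefore over by the end of the $\lceil\Theta p/g\rceil$-th lucky slot. The expected number of listed slots up to that one, or in the whole list if it does not exist, is at most $2\lceil\Theta p/g\rceil/p$.

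Outside $\mathcal G$ we use $gn_\rho\le12KT$. Since $g/p=12Ka/\epsilon$, we obtain
$$\mathbf E[gn_\rho]\le12K\epsilon_*T+2\Theta+\frac{24Ka}\epsilon+K\lesssim NK\Big(\epsilon_*T+\frac a{\epsilon_0}\Big).$$

There are at most $\Lambda$ levels, and at most $\Lambda$ phases of this kind. By (18) and (19), these phases cost $\widetilde O(\epsilon_*T+a/\epsilon_0)$ in total.

Combining this with Step 3, and using $\sqrt{aT}\le\epsilon_0T+a/\epsilon_0$, proves the first bound of the theorem. The remaining bounds follow by taking $U$ to contain the path and substituting $\epsilon_0$ and $(a,b)$. When the minimum defining $\epsilon_0$ equals 1, they follow from $\mathcal R_T\le2T$. ∎
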